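# A Square-Root Law for the Delay That a Few Nodes Can Cause in Push-Sum Through Their Coupling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-preserving push-sum algorithm of Gao and Wang lets every node pick new coupling weights from $(\varepsilon,1)$ at each iteration. Its guaranteed convergence time on $N$ nodes is of order $\varepsilon^{-N}$, up to lower-order factors. We ask how far this guarantee improves when only $t$ nodes use their freedom. For $\varepsilon\le 0.01$ and $N\ge 2000\,t\ln(1/\varepsilon)$, we construct a network on which $t$ nodes postpone consensus for $\exp(\Omega(\sqrt{tN\ln(1/\varepsilon)}))$ iterations, although each weight matrix they use has mixing time $O(N^2)$. We also prove an upper bound for all strongly connected graphs, assuming that the other nodes use fixed weights and retain a constant fraction of their state. For networks with polynomial mixing time and $\varepsilon=N^{-a}$, with $a>0$ fixed, the bounds match: the worst-case averaging time is $\exp(\Theta(\sqrt{tN\ln N}+t\ln N))$.

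## I. Introduction

Push-sum [3] is a standard method for average consensus on directed graphs. It reaches the exact average even when nodes change their coupling weights without coordination. Gao and Wang [1] turned this robustness into a privacy mechanism. After a short masking stage, each node of their algorithm privately selects weights in $(\varepsilon,1)$, with no prescribed distribution. They proved the convergence rate $(1-\varepsilon^{N-1})^{1/(N-1)}$ for every such selection. Their later paper [2] suggests taking $\varepsilon<1/N$ and notes that fixed weights are a permitted special case.

This freedom raises a question about speed. Suppose that a network mixes quickly under fixed weights, and that $t$ nodes vary their weights, either to hide their states or to obstruct the others. How much delay can they cause?

Several related results are available. The worst-case bounds in [1], [2], [4] apply, but they are exponential in $N$ even for $t=1$. The rates in [5], [6] concern a given stationary or Markovian weight process. Time variation is known to cause exponentially slow consensus [7] and to destroy the stability of Markov chains [8]. However, those examples change the weights of a number of nodes proportional to $N$. Likewise, the controller of a biased random walk in [9] acts at every node. The question is an instance of the perturbation problem posed by Saloff-Coste and Zúñiga [8, Section 4], and we know of no earlier answer in terms of $t$.

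In this paper, we show that the exponent grows as the square root of $tN$, up to logarithmic factors, when the mixing time and $1/\varepsilon$ are polynomially bounded and the fixed self-weights are bounded below. Theorem 1 gives a slow example on a ring with $t$ chords. It remains slow if the other nodes draw independent random weights with the same means. Theorem 2 gives an upper bound on every strongly connected graph when the other nodes use fixed weights. For $\varepsilon=N^{-a}$, Corollary 1 determines the exponent up to a constant factor. In particular, for one node the exponent $N\ln N$ obtained from [1] improves to $\sqrt{N\ln N}$, and no further.

The example uses the classical idea of phase locking [10]. The upper bound is motivated by the theorem of Aldous and Shepp [11] that passage times of small Markov chains cannot be very concentrated, and it uses the standard loop decomposition of a walk [12].

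## II. Preliminaries

This section introduces the dynamics and the measures of convergence speed.

### A. Push-Sum Dynamics

Let $\mathcal G$ be a strongly connected directed graph on $N\ge2$ nodes, and put $\lambda=\ln(1/\varepsilon)$. Write $A_k(i,j)$ for the fraction of its state that node $i$ sends to node $j$ at iteration $k$. This is $p_{ji}(k)$ in [1].

A row-stochastic matrix is *admissible* if its $(i,j)$ entry lies in $(\varepsilon,1)$ when $j=i$ or $j$ is an out-neighbor of $i$, and is zero otherwise.

The masking stage of [1] replaces the initial vector by one with the same sum and leaves the auxiliary states equal to one. We start the clock after that stage and call the resulting vector $\mathbf x^0$. Its average is $\alpha$. With $\Phi_{l,k}=A_l\cdots A_{k-1}$, the states and estimates are
$$
\mathbf s(k)^T=(\mathbf x^0)^T\Phi_{0,k},\qquad \mathbf w(k)^T=\mathbf 1^T\Phi_{0,k},\qquad \pi_i(k)=\frac{s_i(k)}{w_i(k)}.
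$$
The error is $e(k)=\max_i|\pi_i(k)-\alpha|$. We have $\sum_iw_i(k)=N$, and [1, Lemma 1] gives $w_i(k)\ge\varepsilon^N$ for all admissible matrices.

A *walker* is a Markov chain with transition matrices $A_0,A_1,\ldots$. A *walk* is a finite sequence of steps along edges or self-loops. Its weight is the product of the corresponding matrix entries.

### B. Free Nodes and Averaging Time

**Definition 1.** A *network* consists of $\mathcal G$, an admissible *nominal matrix* $A$, and a set $\mathcal U$ of $t\ge1$ *free nodes*. A *schedule* is a sequence of admissible matrices that agree with $A$ in all rows outside $\mathcal U$.

**Definition 2.** The *mixing time* of a stochastic matrix is the least $k$ for which any two rows of its $k$-th power have total variation distance at most $1/2$. The mixing time of $A$ is denoted by $\tau$.

**Definition 3.** The *averaging time* $T$ is the least integer such that $e(k)\le1/10$ for all $k\ge T$, all schedules, and all $\mathbf x^0\in[-1,1]^N$. A schedule has *rate* $\gamma$ if $e(k)=O(\gamma^k)$ for every $\mathbf x^0$.

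## III. A Slow Schedule and Its Performance Analysis

In this section, we let the free nodes keep two packets of mass circulating on opposite sides of a ring. Mass that falls behind its packet is sent through a shortcut, while mass that runs ahead is not.

### A. The Network and the Schedule

Assume $\varepsilon\le0.01$ and $N\ge2000t\lambda$. Define
$$
D=\frac Nt,\qquad b=\Big\lfloor\sqrt{\lambda D/5}\Big\rfloor,\qquad \theta=\frac bD,\qquad v=\frac1{2-\theta},\qquad \Gamma=\frac{\sqrt{t\lambda N}}{30}.
$$
Since $b\ge\sqrt{\lambda D}/3$, these parameters satisfy
$$
\theta\le0.01,\qquad \theta b\le\lambda/5,\qquad b\le\theta N,\qquad b+1\le N/16,\qquad \theta N\ge10\Gamma. \tag{1}
$$

The nodes are the residues modulo $N$, with ring edges $i\to i+1$. The free nodes are $\lfloor jD\rfloor$ for $0\le j<t$. Each free node $u$ also has a chord $u\to u+1+b$. No chord jumps over a free node.

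In the nominal matrix, every node keeps $1/2$ and divides the rest equally among its out-neighbors.

---

**Algorithm 1:** Weight selection of free node $u$ at iteration $k$

1. If $(u-vk)\bmod (N/2)$ lies in $[0,N/4)$, favor the ring edge. Otherwise, favor the chord.
2. Keep weight $1/2$, give $1/2-2\varepsilon$ to the favored edge, and give $2\varepsilon$ to the other edge.

---

These weights are admissible and do not depend on any state. They repeat after $P=2N-bt$ iterations, because $vP=N$.

### B. Convergence Analysis

For $h\in\{0,N/2\}$, let $\mathcal V_h$ be the set of nodes within circular distance $N/8$ of $h$. For a walker starting in $\mathcal V_h$, lift its position to an integer $Y_k$ with $|Y_0-h|\le N/8$, and put $\phi_k=Y_k-vk-h$. The walker *escapes* when $|\phi_k|\ge N/4$ first holds. We begin by showing that escapes are rare.

**Lemma 1.** Under Algorithm 1, with nominal weights at the other nodes, a walker starting in $\mathcal V_h$ escapes by iteration $k_1$ with probability at most $2k_1e^{-\Gamma}$.

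*Proof:* Fix an iteration $k_0$ and consider the next $n$ steps. Define:

- $d$, the displacement, and $\Delta\phi=d-vn$;
- $Z$, the number of steps that are not self-loops, minus $n/2$;
- $R$, the number of departures from free nodes;
- $J$, the number of those departures that use a chord;
- $F$, the number of those departures that use the unfavored edge.

No free node is skipped, so $|R-d/D|\le1$. Also $d=Z+n/2+bJ$ and $(1-\theta/2)v=1/2$. Hence
$$
(1-\theta/2)\Delta\phi=Z+bJ-\frac{bd}{2D}.
$$
If all $n$ steps start with $\phi\in(0,N/4)$, then $J=F$. If they all start with $\phi\in(-N/4,0)$, then $J=R-F$. Taking the upper sign in the first case and the lower sign in the second gives
$$
\pm(1-\theta/2)\Delta\phi\le\pm Z+bF-bR/2+b/2. \tag{2}
$$

For either sign, the process
$$
M_n=\exp\big(\theta(\pm Z+bF-bR/8-\theta n/8)\big)
$$
is a supermartingale with $M_0=1$. Indeed, each step is a self-loop with probability $1/2$, and $\cosh(\theta/2)\le e^{\theta^2/8}$. A departure from a free node is unfavored with probability $4\varepsilon$, and (1) gives
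$$
1+4\varepsilon(e^{\theta b}-1)\le1+4\varepsilon^{4/5}\theta b\le e^{\theta b/8}.
$$

Suppose that the walker escapes. Let $k_0$ be the last earlier iteration with $|\phi|\le N/8$, and let $k_0+n$ be the escape time. One step changes $\phi$ by at most $N/16$, so $\phi$ is nonzero and has constant sign on this interval. Therefore (2) applies, with $N/8\le\pm\Delta\phi\le N/2$.

It follows that $d\ge(n-N)/2$ and $bR\ge\theta(n-N)/2-b$. Using (1) and (2),
$$
\begin{aligned}
\ln M_n&\ge\theta\Big[(1-\theta/2)\frac N8-\frac b2+\frac{3bR}8-\frac{\theta n}8\Big]\\
&\ge\theta N\,\frac{1-9\theta}{8}\ \ge\ \Gamma .
\end{aligned}
$$
For each fixed $k_0$ and sign, the maximal inequality for nonnegative supermartingales bounds the probability of $\sup_nM_n\ge e^\Gamma$ by $e^{-\Gamma}$. Summing over $k_0<k_1$ and both signs proves the lemma. ∎

**Theorem 1.** Let $\varepsilon\le0.01$ and $N\ge2000t\lambda$. On the network above, Algorithm 1 has the following properties.

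1. The nominal matrix, and each individual matrix of the schedule, has mixing time $O(N^2)$.
2. Suppose that the other nodes use admissible weights of mean $1/2$, either fixed or drawn independently across iterations. There is an $\mathbf x^0\in\{-1,0,1\}^N$ such that, for every $k_1\ge1$,
$$
\Pr\big[e(k)\ge1/5\text{ for all }k\le k_1\big]\ge1-100k_1e^{-\Gamma}.
$$
3. With nominal weights at the other nodes, $T\ge e^\Gamma/100$. If $N$ exceeds an absolute constant, every rate $\gamma$ of this schedule satisfies $\gamma\ge1-e^{-\Gamma/2}$.

*Proof:* **Part 1.** Under any one of these matrices, a walker follows a sequence of jumps, with a fair coin deciding at each iteration whether to advance. Every jump sequence reaches node $0$ within $N$ jumps. Index each sequence so that its first visit to node $0$ has index zero, and let two walkers share their sequence from that index on.

Toss their coins independently until their indices agree, and identically afterwards. Until then, the difference of the indices is a lazy simple random walk starting within $N$ of zero. After $O(N^2)$ iterations, the indices are equal and nonnegative with probability at least $1/2$. The walkers have then met.

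**Part 2.** Put $x_i^0=1$ on $\mathcal V_0$, $x_i^0=-1$ on $\mathcal V_{N/2}$, and $x_i^0=0$ elsewhere. Given the realized weights, let $X$ be the sum, over starting nodes in these two sets, of the probability of escape by $k_1$.

The weight of a walk has one factor from each iteration, so its expectation is its weight under the mean matrices. Lemma 1 gives $\mathbb EX\le2Nk_1e^{-\Gamma}$. By Markov's inequality, $X\le N/50$ with the stated probability.

Let $\mathcal W_h(k)$ consist of the nodes at circular distance less than $N/4$ from $h+vk$. The two sets are disjoint. If $X\le N/50$ and $k\le k_1$, then
$$
\sum_{i\in\mathcal W_0(k)}s_i(k)\ge\frac N4-1-X\ge\frac N5,
\qquad
\sum_{i\in\mathcal W_{N/2}(k)}s_i(k)\le-\frac N5. \tag{3}
$$
Since the $w_i(k)$ are positive and sum to $N$, one estimate is at least $1/5$ and another is at most $-1/5$. Thus $e(k)\ge1/5$.

**Part 3.** With fixed weights, (3) holds for every $k<e^\Gamma/100$. This proves the bound on $T$.

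Let $\Psi$ be the restriction of $\Phi_{0,P}$ to row vectors with zero sum, and let $\rho\le1$ be its spectral radius. The identity
$$
(\mathbf x^0-\alpha\mathbf 1)^T\Phi_{0,k}=(\mathbf s(k)-\alpha\mathbf w(k))^T \tag{4}
$$
shows that $\rho\le\gamma^P$. By (3), the right side of (4) has Euclidean norm at least $\sqrt N/5$, while $\|\mathbf x^0-\alpha\mathbf 1\|_2\le\sqrt N$. Hence $\|\Psi^n\|_2\ge1/5$ whenever $nP<e^\Gamma/100$.

In a Schur form of $\Psi$, the strictly triangular part has norm at most $\sqrt N$. When the $n$-th power is expanded, terms containing that part $N$ or more times vanish. For $n>N$, this gives
$$
\|\Psi^n\|_2\le N(n\sqrt N)^N\rho^{\,n-N}.
$$
Take the largest $n$ with $nP<e^\Gamma/100$. Then
$$
1-\gamma\le\frac{\ln(1/\rho)}{P}\le\frac{\ln(5N)+N\ln(n\sqrt N)}{P(n-N)}\le e^{-\Gamma/2}
$$
for large $N$, since $\Gamma\ge\sqrt N/15$. ∎

**Remark 1.** Theorem 1 includes $t=1$ and the value $\varepsilon=0.01$ used in the experiments of [1]. On a large ring with one chord, a single node can therefore cause a delay of $e^{\Omega(\sqrt N)}$ iterations while using only permitted weights.

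## IV. Convergence Under Arbitrary Schedules

Next we bound the delay on all strongly connected graphs, under the following assumption.

**Assumption 1.** There is a constant $\sigma\in(0,1/2]$ such that $A(i,i)\ge\sigma$ for all $i\notin\mathcal U$.

Equal splitting on a graph of bounded out-degree satisfies this assumption. Below, $C$ denotes a constant that depends only on $\sigma$ and may change between occurrences.

Define $B$ from $A$ by replacing each positive entry in a free row by $\varepsilon/2$. Every schedule satisfies $A_k\ge B$ entrywise. The matrix $B$ is substochastic, and its off-diagonal row sums are at most $1-\sigma$. Define the *cost*
$$
c(i,j;m)=-\ln B^m(i,j)\in[0,\infty].
$$
Costs are subadditive: $c(i,z;m+m')\le c(i,j;m)+c(j,z;m')$.

Our aim is to bring all walkers to the same node at the same iteration at low cost. The first lemma removes the dependence on the schedule.

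**Lemma 2.** For every schedule, nodes $i,j$, and integers $l,n\ge0$, there is an $m\le n$ such that
$$
B^m(i,j)\ge(\varepsilon/2)^t(n+1)^{-t-1}\Phi_{l,l+n}(i,j).
$$

*Proof:* Follow a walk from $i$ to $j$. On reaching a free node, delete the portion up to the last visit to that node, and continue. The reduced walk visits each free node at most once.

Fix the reduced walk and the durations of the deleted portions. There are at most $(n+1)^t$ choices of durations, and they determine when every step occurs. The possible walks in each deleted portion have total weight at most one. The retained steps have weight at most $(2/\varepsilon)^t$ times their weight under $B$. Therefore
$$
\Phi_{l,l+n}(i,j)\le(n+1)^t(2/\varepsilon)^t\sum_{m=0}^nB^m(i,j),
$$
and the largest term of the sum gives the claim. ∎

The next lemma shortens a walk by an amount of prescribed order.

**Lemma 3.** Under Assumption 1, there are constants $C_1\ge1$ and $\kappa\in(0,1)$, depending only on $\sigma$, with the following property. If $c=c(i,j;m)$, $m\ge C_1(c+1)$, and $C_1\le\ell\le m$, then some integer $d\in[\kappa\ell,\ell]$ satisfies
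$$
c(i,j;m-d)\le2c+C_1\big(\ln m+N\ell/m\big).
$$

*Proof:* See the Appendix. ∎

Applying it at several scales turns one inexpensive return time into a whole interval of them.

**Lemma 4.** Let Assumption 1 hold, and let $c_*,m_*\ge1$. Suppose that $c(y,y;m_*)\le c_*$ and that $c(y,z;n_1)+c(z,y;n_2)\le c_*$ for some $z\notin\mathcal U$. Put
$$
\Xi_*=c_*+\sqrt{Nc_*}+\ln^2(Nm_*).
$$
Then there is an integer $L$ with $m_*\le L\le n_1+n_2+C(Nm_*+\Xi_*)$ such that
$$
c(y,y;L-d)\le C\Xi_*\qquad\text{for }d=0,1,\ldots,m_*.
$$

*Proof:* Choose an integer constant $R\ge2\sum_{j\ge0}(1+\kappa)^{-j/2}$, and set
$$
r=\big\lceil\sqrt{N/c_*}\big\rceil,\qquad M=Rrm_*,\qquad J_0=1+\frac{\ln m_*}{\ln(1+\kappa)},
$$
$$
g=Rrc_*+J_0\ln N,\qquad \ell_0=\lceil C_1(g+1)\rceil,\qquad \ell_j=(1+\kappa)^j\ell_0.
$$
Both $g$ and $\ell_0$ are at most $C\Xi_*$. Let $J\le J_0$ be the least index with $\ell_J\ge m_*$. For $j<J$, put $m_j=\lceil r\sqrt{\ell_jm_*}\rceil$. Summing geometric series gives
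$$
\sum_{j<J}m_j\le M,\qquad \sum_{j<J}\frac{N\ell_j}{m_j}\le\frac{RN}{r}\le R\sqrt{Nc_*}. \tag{5}
$$

Put $m_J=M-\sum_{j<J}m_j$. Subadditivity gives $c(y,y;M)\le Rrc_*$. Expand $B^M=B^{m_0}\cdots B^{m_J}$ and select the largest of the $N^J$ terms in its $(y,y)$ entry. This yields nodes $y=z_0,z_1,\ldots,z_{J+1}=y$ with
$$
\sum_{j=0}^Jc(z_j,z_{j+1};m_j)\le g.
$$

For $j<J$ we have $m_j\ge\ell_j\ge C_1(g+1)$. Lemma 3 therefore allows segment $j$ to be shortened by some $d_j\in[\kappa\ell_j,\ell_j]$. By (5), every subset $S\subseteq\{0,\ldots,J-1\}$ satisfies
$$
c\Big(y,y;M-\sum_{j\in S}d_j\Big)\le2g+C_1\big(J\ln M+R\sqrt{Nc_*}\big)\le C\Xi_*.
$$

Now append a trip from $y$ to $z$ and back, with $\ell_0-f$ additional self-loops at $z$, where $0\le f\le\ell_0$. Its cost is at most $c_*+\ell_0\ln(1/\sigma)$. With $L=M+n_1+n_2+\ell_0$, all lengths $L-f-\sum_{j\in S}d_j$ thus have cost at most $C\Xi_*$.

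Finally,
$$
\ell_0+\sum_{i<j}d_i\ge\ell_0+\kappa\sum_{i<j}\ell_i=\ell_j
$$
for $j\le J$, and $d_j\le\ell_j$ for $j<J$. By induction, the numbers $f+\sum_{j\in S}d_j$ cover all integers from $0$ to $\ell_0+\sum_{j<J}d_j\ge m_*$. ∎

**Theorem 2.** For a network satisfying Assumption 1, define
$$
\chi=t\ln(N\tau/\varepsilon),\qquad \Xi=\chi+\sqrt{N\chi}+\ln^2(N\tau).
$$
Then every schedule satisfies
$$
e(k)\le4N\varepsilon^{-N}\|\mathbf x^0\|_\infty\,\gamma^k,\qquad \gamma=\exp(-e^{-C\Xi}).
$$
Moreover, $T\le e^{C\Xi}$.

*Proof:* We first find a node $y$, an integer $k_*\le e^{C\Xi}$, and a number $\delta\in[e^{-C\Xi},1/2]$ such that
$$
\Phi_{0,k_*}(i,y)\ge\delta\quad\text{for every schedule and every }i. \tag{6}
$$
If $t=N$, we can take $k_*=N-1$ and $\delta=\varepsilon^{N-1}$. So assume $t<N$.

Choose $y$ with stationary probability at least $1/N$ under $A$. For $H=\tau\lceil\log_2(2N)\rceil$, we have $A^H(i,y)\ge1/(2N)$ for all $i$. Put
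$$
c_0=t\ln(2/\varepsilon)+(t+1)\ln(H+1)+\ln(2N)\le C\chi.
$$
Lemma 2, applied to the constant schedule $A$, gives integers $m(i)\le H$ with $c(i,y;m(i))\le c_0$.

Call $j$ *accessible* if $c(y,j;n)\le c_0$ for some $n\le H$. The node $y$ itself is accessible. Choose an accessible $j_*$ maximizing $m(j_*)$. Traveling from $y$ to $j_*$, returning, and taking one self-loop gives a length $m_*$ with
$$
m(j_*)<m_*\le2H+1,\qquad c(y,y;m_*)\le3c_0.
$$

A shortest path from $y$ to a node $z\notin\mathcal U$ has at most $t$ steps and cost at most $c_0$. Returning from $z$ takes $m(z)$ steps and costs at most $c_0$. Lemma 4 therefore applies with $c_*=3c_0$. It supplies an integer $L\le e^{C\Xi}$ that does not depend on the schedule.

Fix a schedule and a node $i$. Some node $j$ satisfies $\Phi_{m(i),H}(y,j)\ge1/N$. By Lemma 2, this node is accessible, so $m(j)\le m_*$. Consequently,
$$
\begin{aligned}
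\Phi_{0,H+L}(i,y)&\ge B^{m(i)}(i,y)\,\Phi_{m(i),H}(y,j)\,B^{m(j)}(j,y)\,B^{L-m(j)}(y,y)\\
&\ge e^{-C\Xi}.
\end{aligned}
$$
This proves (6) with $k_*=H+L$.

A time shift of a schedule is again a schedule. By (6), each product of $k_*$ consecutive matrices contracts the range of a column vector by the factor $1-\delta$. Every column of $\Phi_{0,k}$ thus has range at most
$$
(1-\delta)^{\lfloor k/k_*\rfloor}\le2e^{-\delta k/k_*}.
$$
The vector $\mathbf x^0-\alpha\mathbf 1$ has zero sum and $\ell_1$ norm at most $2N\|\mathbf x^0\|_\infty$. Identity (4) and $w_i(k)\ge\varepsilon^N$ now give the error bound. The bound on $T$ follows because $N\lambda+\ln(40N)\le e^{C\Xi}$. ∎

We can now determine the worst case for polynomially small $\varepsilon$.

**Corollary 1.** Fix $a>0$, $q\ge3$, and $\sigma\in(0,1/2]$, and let $\varepsilon=N^{-a}$. Let $T_{\max}(N,t)$ be the largest averaging time among networks with $N$ nodes and $t$ free nodes that satisfy Assumption 1 and $\tau\le N^q$. As $N\to\infty$, uniformly for $1\le t\le N$,
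$$
\ln T_{\max}(N,t)=\Theta\big(\sqrt{tN\ln N}+t\ln N\big).
$$

*Proof:* Theorem 2 gives the upper bound. If $N\ge2000t\lambda$, the square-root term dominates up to a constant, and Theorem 1 gives the lower bound.

Otherwise, $t\ln N$ dominates up to a constant, and $t\to\infty$. Take a bidirectional path with self-weights $1/2$ and the remainder split equally. Its mixing time is $O(N^2)$. On each side of the middle edge, let the nearest $g=\lfloor t/4\rfloor$ nodes be free. They always send $2\varepsilon$ toward the other half and $1/2-2\varepsilon$ away from it. The remaining free nodes keep their nominal weights.

Let $\mu$ be the stationary distribution of this matrix. If $i$ is outside these $2g$ nodes and $u$ is the endpoint of the middle edge on its side, detailed balance gives
$$
\Phi_{0,k}(i,u)\le\mu(u)/\mu(i)\le2(5\varepsilon)^{g-1}.
$$
A walker from $i$ therefore changes halves by iteration $k$ with probability at most $2k(5\varepsilon)^{g-1}$.

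Each side has at least $N/4-1$ such starting nodes. Give them the values $1$ and $-1$, according to their side, and give the other nodes zero. The argument for (3) yields $T\ge(5\varepsilon)^{1-g}/100$, so $\ln T=\Omega(t\ln N)$. ∎

**Remark 2.** Two limitations remain. For fixed $\varepsilon\le0.01$ and $t\le N/\ln N$, with the other hypotheses of Corollary 1 unchanged, our bounds place $\ln T_{\max}$ between constant multiples of $\sqrt{tN}$ and $\sqrt{tN\ln N}$. We have not closed this gap. Also, Theorem 1 permits random weights outside $\mathcal U$, whereas Theorem 2 requires those weights to be fixed.

## V. Conclusions

We studied the delay that a few nodes can cause by using the freedom of weight selection in [1]. Even one node can cause a delay exponential in $\sqrt N$ on a network with quadratic mixing time. When the other weights are fixed, their self-weights are bounded below, the mixing time is polynomial, and $\varepsilon=N^{-a}$, the worst-case averaging time with $t$ free nodes is $\exp(\Theta(\sqrt{tN\ln N}+t\ln N))$.

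## Appendix

*Proof of Lemma 3:* We cut a walk into blocks and randomly delete loops within each block. Put
$$
\beta=\frac{\sigma}{4\ln(2/\sigma)},\quad \kappa=\frac\beta{32},\quad p=\frac{64}\ell,\quad \eta=\frac{\ell}{8m},\quad n_0=\frac{1100m}{\ell}.
$$
Take $C_1\ge\max\{128,4/\sigma\}$, so that $p\le1/2$. Write $B(\omega)$ for the weight of a walk $\omega$ under $B$, and $|\omega|$ for its length.

**Part 1: Walks with many self-loops.** Multiplying the diagonal of $B$ by $\sigma/2$ leaves row sums at most $1-\sigma/2$. Hence the length-$m$ walks from $i$ with fewer than $\beta m$ self-loops have total weight at most
$$
(2/\sigma)^{\beta m}(1-\sigma/2)^m\le e^{-\sigma m/4}\le e^{-c-1}.
$$
The length-$m$ walks from $i$ to $j$ with at least $\beta m$ self-loops therefore have total weight at least $e^{-c}/2$.

**Part 2: Cutting into blocks.** A *cut walk* is a walk $\omega$ from $i$ divided into $n\ge1$ consecutive blocks, with blocks of length zero allowed. Give it mass
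$$
\mu=p^n(1-p)^{|\omega|}B(\omega).
$$
For each $n$, the total mass is at most one, because $p\sum_{l\ge0}(1-p)^lB^l$ is substochastic.

For fixed $\omega$, the total mass of all divisions is $B(\omega)p/(1-p)$. After normalization, the numbers of cuts at its $|\omega|+1$ time points are independent geometric variables. Each is nonzero with probability $p$ and has mean $p/(1-p)$.

Fix one of the walks retained in Part 1. Its expected number of blocks is at most $257m/\ell$, so $n>n_0$ has probability less than $1/4$.

A given step lies in a block longer than $\ell/8$ only if there is no cut among the nearest $\lceil\ell/20\rceil$ time points on one of its two sides. This has probability at most $2e^{-3.2}<1/8$. So, with probability at least $3/4$, at least half of the self-loops lie in blocks of length at most $\ell/8$.

Call a division of a retained walk *good* if it has this last property and $n\le n_0$. The good cut walks have total mass at least
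$$
pe^{-c}/4. \tag{7}
$$
From now on, restrict $\mu$ to $n\le n_0$. Its total mass is then at most $n_0$.

**Part 3: Deleting loops.** Decompose each block by successive last exits. This gives a simple path $y_0,\ldots,y_h$ and, at each $y_l$, a possibly empty sequence of *loops*. A loop at $y_l$ is a closed walk of positive length that returns to $y_l$ only at its end and avoids $y_0,\ldots,y_{l-1}$. This decomposition is a bijection.

Condition on the simple paths of all blocks. They have at most $Nn_0$ positions in total, and the loop sequences at these positions are independent. At one position, let $\zeta\in(0,1-p]$ be the sum of $(1-p)^{|\omega|}B(\omega)$ over the allowed loops. The number of loops equals $l$ with probability $(1-\zeta)\zeta^l$, and the loops are independent and identically distributed.

Delete each loop independently with probability $\eta$, and let $\mu'$ be the resulting measure. The simple paths and the law of each surviving loop are unchanged. The geometric parameter becomes $\zeta'=\zeta(1-\eta)/(1-\zeta\eta)$. At one position, the second moment of the likelihood ratio is
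$$
\sum_{l\ge0}\frac{\big((1-\zeta')(\zeta')^l\big)^2}{(1-\zeta)\zeta^l}=\frac1{1-\zeta\eta^2}\le e^{2\eta^2}.
$$
Multiplying over positions and summing over the simple paths gives
$$
\sum\frac{(\mu')^2}{\mu}\le n_0e^{2\eta^2Nn_0}\le n_0e^{35N\ell/m}. \tag{8}
$$

**Part 4: The length removed.** Fix a good cut walk, and call a loop *short* if its length is at most $\ell/8$. Every self-loop step belongs to a loop of its block. The short loops therefore have total length between $\beta m/2$ and $m$. There are at most $1/\eta$ other loops, and they all survive with probability at least $(1-\eta)^{1/\eta}\ge1/4$.

Let $X$ be the total length of the deleted short loops, and put $\bar X=\mathbb EX$. Then
$$
\beta\ell/16\le\bar X\le\ell/8,\qquad \mathbb EX^2\le\bar X^2+\bar X\ell/8\le\bar X\ell/4.
$$
Values above $\ell$ contribute at most $\bar X/4$ to the mean, and values below $\bar X/2$ contribute at most $\bar X/2$. Thus
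$$
\Pr[\kappa\ell\le X\le\ell]\ge\frac{\bar X}{4\ell}\ge\frac{\beta}{64}.
$$

Let $\mathcal S$ be the set of cut walks ending at $j$ whose length lies in $[m-\ell,m-\kappa\ell]$. Deletions of short and other loops are independent, so (7) gives $\mu'(\mathcal S)\ge\beta pe^{-c}/1024$. By (8) and the Cauchy–Schwarz inequality,
$$
\sum_{\kappa\ell\le d\le\ell}B^{m-d}(i,j)\ \ge\ \mu(\mathcal S)\ \ge\ \frac1{n_0}\Big(\frac{\beta p}{1024}\Big)^2e^{-2c-35N\ell/m}.
$$
The sum has at most $\ell$ terms, $\ell n_0=1100m$, and $p\ge64/m$. Its largest term satisfies the claimed bound once $C_1$ is sufficiently large. ∎
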